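\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\K}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\DReg}{\mathrm{D\text{-}Reg}}

\begin{document}
\title{Learning and Earning without Concavity:\\ Cross-Price Effects and the Cost of Nonstationarity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller posts prices for $d$ products and sees only the resulting revenue. The market may change in every period, provided that the optimal prices travel a total distance of at most $V_T$. For smooth concave revenue, Yang, Xu, Hu and Hu (2026) obtain dynamic regret $\mathrm{poly}(d)\,T^{3/4}V_T^{1/4}$. We determine how far a guarantee of this form can be pushed when concavity is replaced by the assumption that own-price effects are smooth and cross-price effects are linear. The best exponent of $T$ that is valid for all $d$ is exactly $2/3$. The main result is the lower bound. It holds against an oblivious market with fixed and known cross-price effects, and it uses small movements of the optimal prices to conceal their rough location through polynomial secret sharing. Three products already force regret of order $T^{13/21}$. The bound needs drift, nonconcavity and cross-price effects together: if any one of them is removed, the exponent $3/5$ is attainable in every dimension. Our policies do not need to know $V_T$.
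\end{abstract}

\section{Introduction}

A firm that learns its demand by experimenting with prices must decide how long its observations stay useful. \citet{YXHH} study this question under a weak restriction on change. Only the path of the optimal price vector is constrained, and the rest of the revenue function may vary from one period to the next. For smooth concave revenue with interior maximizers, their best regret bounds are $\mathrm{poly}(d)\,T^{3/4}V_T^{1/4}$ when the budget $V_T$ is known and $\mathrm{poly}(d)\,T^{7/9}V_T^{1/3}$ when it is not. They ask for minimax lower bounds under such variation measures.

Concavity is what keeps their exponents independent of the number of products. Revenue need not be concave, however, and the simulator that they calibrate to Walmart data does not impose it. What their experiments share is that revenue is a sum over products. We keep their feedback, benchmark, smoothness and variation measure, and consider a demand model with this structure plus linear cross-price effects.

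This model appears to be no harder than the concave one. Regret of order $T^{3/5}$ is attainable for every $d$ if the optimal prices stay fixed. It is also attainable under bounded drift if revenue is concave or, as we prove, if there are no cross-price effects. Our main result is that the three difficulties together are polynomially more costly than any two; see Table~\ref{tab}.

\begin{table}[ht]
\centering
\begin{tabular}{cccll}
\toprule
Drift & Nonconcavity & Cross-price effects & Exponent & Source\\
\midrule
yes & no & yes & $3/5$ & follows from \citet{Liu}\\
no & yes & yes & $3/5$ & standard; Proposition~\ref{p:grid}\\
yes & yes & no & $3/5$ & Theorem~\ref{t:up}(c)\\
yes & yes & yes & $\mathbf{2/3}$ & Theorems~\ref{t:low} and \ref{t:up}(a)\\
\bottomrule
\end{tabular}
\caption{Exponents of $T$ attainable in every dimension when $V_T$ is bounded, up to factors $T^{o(1)}$. Theorem~\ref{t:low} shows that the last one cannot be lowered.}
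\label{tab}
\end{table}

In our hard market the optimal price vector stays in one small region for a long time and makes small random moves within it. Cross-price effects tie the moves of different products together, but only through relations that involve many products at once. To recognize the region, the seller must examine the right prices of many products before the next move. Experiments carried out at different times therefore cannot be pooled.

\textbf{Organization}: Section~\ref{s:lit} discusses earlier work, and Section~\ref{s:model} states the model. Section~\ref{s:low} gives the lower bound, which holds even if $V_T$ is known. Section~\ref{s:up} gives policies for unknown $V_T$. Section~\ref{s:end} lists open questions. All proofs are in the E-Companion.

\textbf{Notation}: We write $\|\cdot\|$ for the Euclidean norm and $|J|$ for the number of periods in an interval $J$. The relation $a\asymp b$ means that $a/b$ lies between two positive constants, and $\tilde O$ hides logarithmic factors. The constants $c$ and $C$ may change between occurrences. Auxiliary symbols in Sections~\ref{s:low} and \ref{s:up} are local to each section and its supplement.

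\section{Related Literature}\label{s:lit}

Variation budgets in stochastic optimization go back to \citet{BGZ}, and \citet{YZJY} study budgets on the path of the optimizers. One-point feedback with concave objectives is treated by \citet{Zhao}, \citet{Wang} and \citet{Liu}. The last of these obtain regret $\tilde O(d^{5/2}\sqrt{ST})$ against comparators with $S$ constant pieces. Under smoothness, replacing a path of interior maximizers by $S$ pieces costs $O(T(V_T/S)^2)$. Balancing the two terms gives $T^{3/5}V_T^{2/5}$, which is also the order of their lower bound.

Without concavity, the stationary single-product rate under second-order smoothness is $T^{3/5}$ \citep{WCS}. The nonstationary results known to us count changes of the best action or significant shifts \citep{AGL,SK,NGV}. Their lower bounds concatenate independent stationary problems, as do those of \citet{BGZ} and \citet{Liu}. In our model, concatenating problems of equal length and spatial extent gives no more than $T^{3/5}V_T^{2/5}$, up to logarithms. We explain this after Proposition~\ref{p:grid}.

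Our construction instead keeps one secret across many changes. It uses the polynomial scheme of \citet{Sh79}. The difficulty of detecting a correlation when few coordinates are seen together is a theme of \citet{Sh14}. Replacing noisy queries by occasional exact answers is a device from \citet{FRPU}.

Our policies borrow three ideas. Random trials on many time scales come from \citet{AGO}, \citet{WL} and \citet{SK}; the dyadic challengers of \citet{Zhang} are especially close to ours. The base learner is a version of the linear bandit algorithm of \citet{BCK}. Independent random signs separate the products, as in \citet{Spall}. What we add is a way of combining learners in which the number of learners and the number of changes enter through their sum. General aggregation methods such as that of \citet{ALNS} lead to their product.

\section{Problem Formulation}\label{s:model}

Prices are normalized to lie in $\K=[0,1]^d$. The market fixes expected revenue functions $r_1,\dots,r_T:\K\to[0,1]$ in advance. In period $t$ the seller posts $\tilde x_t\in\K$, based on past observations and private randomness. The seller then observes a revenue $\phi_t\in[0,1]$ with conditional mean $r_t(\tilde x_t)$.

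\begin{assumption}[Smoothness]\label{a:s}
Each $r_t$ has an $L$-Lipschitz gradient, where $L>0$, and all its maximizers lie in the interior of $\K$.
\end{assumption}

\begin{assumption}[Linear Cross-Price Effects]\label{a:l}
There are functions $f_{t,i}$ and numbers $b_{t,ij}$ such that
\[
r_t(x)=\sum_{i=1}^d f_{t,i}(x_i)+\sum_{i<j}b_{t,ij}\,x_ix_j .
\]
\end{assumption}

Assumption~\ref{a:l} holds when the demand for each product is an arbitrary function of its own price plus a linear function of the other prices. It includes linear demand. It neither implies nor follows from concavity.

As in \citet{YXHH}, every selection of maximizers $x_t^*$ must satisfy $\sum_{t\ge2}\|x_t^*-x_{t-1}^*\|\le V_T$. We fix one selection and write $V(J)$ for the length of its path within an interval $J$. The gap and the dynamic regret are
\[
g_t(x)=r_t(x_t^*)-r_t(x),\qquad \DReg(T)=\E\sum_{t=1}^T g_t(\tilde x_t).
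\]
Since $\nabla r_t(x_t^*)=0$, we have
\begin{equation}\label{e:quad}
0\le g_t(x)\le \tfrac L2\|x-x_t^*\|^2 .
\end{equation}
Let $\mathfrak R_d(T,V_T)$ be the minimax dynamic regret under Assumptions~\ref{a:s} and \ref{a:l} for a seller who knows $d$, $L$, $T$ and $V_T$. All our exponents have the form
\[
\gamma(\theta)=\frac{3+\theta}{5+\theta},\qquad 0\le\theta\le1 ,
\]
which increases from $3/5$ to $2/3$.

\section{Known $V_T$: A Secret-Sharing Lower Bound}\label{s:low}

\subsection{The Hard Market}

Fix an integer $k$ with $2\le k<d$. Let $A$ be the matrix of $k$-th differences,
\[
(Ax)_j=\sum_{l=0}^k(-1)^l\binom kl x_{j+l},\qquad j=1,\dots,d-k .
\]
Its kernel consists of the vectors $(P(1),\dots,P(d))$, where $P$ is a real polynomial of degree less than $k$. The kernel contains the constant vectors, and each of its elements is determined by any $k$ coordinates.

Take an integer $\rho\ge1$, a prime $q>d$ and a small constant $c_0=c_0(d,L)>0$. Put
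\[
h=d^k,\qquad \delta=\frac1{4h^2\rho q},\qquad \Delta=\frac{c_0\delta^2}{4}.
\]
Write each price as $x_i=\frac12+\delta(z_i+u_i)$ with $z_i\in\mathbb Z$ and $u_i\in[-\frac12,\frac12)$. We call $z_i$ a \emph{site} of product $i$. The \emph{cell} $(i,j)$ consists of the sites $z$ of product $i$ with $\lfloor z/(hq)\rfloor=j$. Only finitely many cells meet the price range. Each cell $v$ has a \emph{phase} $s_v\in\mathbb Z_q$, and a site $z$ in that cell is \emph{marked} if $z\equiv s_v\pmod q$. Thus every cell has $h$ marked sites.

Let $\psi:\mathbb R\to[0,1]$ be smooth and supported in $[-2^{-k-1},2^{-k-1}]$, with $\psi(0)=1$. The phases define the revenue function
\begin{equation}\label{e:hard}
r(x)=\frac12-c_0\|Ax\|^2+\Delta\sum_{i=1}^d\psi(u_i)\,\one\{z_i\text{ is marked}\}.
\end{equation}
It has the form required by Assumption~\ref{a:l}. For small $c_0$ its values lie in $[1/4,3/4]$ and its gradient is $(L/2)$-Lipschitz. A \emph{solution} is a vector $z$ of marked sites with $Az=0$. A solution attains the largest possible value $\frac12+d\Delta$.

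Let $\mathcal P_u$ be the set of polynomials of degree less than $k$ with coefficients in $\{0,\dots,u-1\}$. Their values at $1,\dots,d$ lie in $[0,hu)$. We use two kinds of laws for the phases.
\begin{itemize}
\item Under $\PP_0$, all phases are independent and uniform.
\item Under $\PP_P$, where $P\in\mathcal P_\rho$, we draw $R$ uniformly from $\mathcal P_q$. For each $i$, the cell $(i,P(i))$ receives the phase $R(i)\bmod q$. All other phases are independent and uniform.
\end{itemize}
Under $\PP_P$ there is always a solution, namely
\begin{equation}\label{e:plant}
z_i^*=hq\,P(i)+R(i),\qquad i=1,\dots,d .
\end{equation}
Its price vector lies in $[1/2,3/4]^d$. Since $q>d$ is prime, any $k$ of the residues $R(i)\bmod q$ are independent and uniform.

An \emph{epoch} consists of $\rho$ blocks of equal length. The market draws $P$ uniformly from $\mathcal P_\rho$ once per epoch, and it draws fresh phases from $\PP_P$ for every block. The polynomial $P$ fixes the rough location of the optimal prices. Redrawing $R$ moves them by at most $\sqrt d/\rho$.

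\subsection{The Regret Bound}

Suppose that a block is long enough for the seller to find about $m$ phases. These yield about $m^k$ candidate price vectors. Each is a solution by accident with probability about $q^{k-d}$, so searching within one block fails if $m^k\ll q^{d-k}$. The seller could instead try to learn $P$ across blocks. This requires finding the phases of more than $k$ of its cells in the same block, which has probability at most about $(m/\rho)^k$. That search fails if $m^k\ll\rho^{k-1}$. The proof turns these two counts into a bound for arbitrary policies, including those that gather weak evidence about many cells.

\begin{theorem}\label{t:low}
Let $2\le k<d$ and
\[
\theta=\frac{(k-1)(d-k)}{k(d-1)} .
\]
There is $c=c(d,L)>0$ such that, whenever $\sqrt d\le V_T\le cT$,
\[
\mathfrak R_d(T,V_T)\ \ge\ c\,T^{\gamma(\theta)}V_T^{1-\gamma(\theta)} .
\]
The bound holds with Bernoulli revenues, unique maximizers in $[1/2,3/4]^d$, and cross-price coefficients that are constant in time and known to the seller.
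\end{theorem}

For $d=3$ and $k=2$, the only interaction is the term $-c_0(x_1-2x_2+x_3)^2$, which favors pricing the middle product halfway between the other two. The theorem then gives $T^{13/21}V_T^{8/21}$. Taking $k=\lceil\sqrt d\rceil$ gives $\theta=1-O(d^{-1/2})$, so the exponent tends to $2/3$.

\section{Unknown $V_T$: Racing Audited Learners}\label{s:up}

We now show that the limit $2/3$ is attained, and that cross-price effects are needed for Theorem~\ref{t:low}. By appending periods with zero gap, assume that $T\ge16$ is a power of two. Put $\ell=1+\log_2T$. A \emph{horizon} is one of the $\ell$ numbers $1,2,4,\dots,T$.

\subsection{Base Learner}

A \emph{comparison policy} proposes a pair $(x,x')$ in each period. It pays $(g_t(x)+g_t(x'))/2$ and observes a sign in $\{-1,1\}$ with conditional mean $g_t(x')-g_t(x)$. One revenue observation is enough to implement this. Draw a fair sign $\sigma$, and post $x$ if $\sigma=1$ and $x'$ otherwise. Then draw a sign $Y$ with mean $2\phi_t-1$ and report $\sigma Y$.

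A \emph{masking} replaces some of the gap functions by zero, so that those periods are free and return fair signs. A \emph{family} $\Pi$ contains one comparison policy $\Pi_m$ for each horizon $m$. It is \emph{$(\Gamma,\gamma)$-good on $J$} if the following holds for every horizon $m$, every subinterval $J'\subseteq J$ with $|J'|\le m$, and every masking. When started at the beginning of $J'$, the policy $\Pi_m$ has expected regret at most $\Gamma m^\gamma$ over $J'$.

For $y\in\K$, let $\K(y,a)=\{x\in\K:\|x-y\|_\infty\le a\}$.

\begin{proposition}\label{p:grid}
Let $1/T\le\delta\le a\le1$ and $\Gamma=C(1+L)d^{3/2}\ell\sqrt{a/\delta}$, where $C$ is a large absolute constant. For each $y\in\K$ there is a family that is $(\Gamma,1/2)$-good on every interval $J$ such that $V(J)\le\delta$, $|J|\le3a\delta^{-5}$, and $x_t^*\in\K(y,a)$ for all $t\in J$.
\end{proposition}

With $a=1$ and $\delta=T^{-1/5}$, this gives the second row of Table~\ref{tab}. More generally, $n$ periods with a fixed maximizer in a known box of radius $a$ cost $\tilde O(a^{2/5}n^{3/5})$. If $T/n$ such problems are concatenated, the budget allows $a\asymp nV_T/T$. The total is then $\tilde O(T^{3/5}V_T^{2/5})$ for every $n$. This is why Theorem~\ref{t:low} uses two spatial scales at once.

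\subsection{Combining Learners}

Fix $\gamma\in[1/2,1)$, $\Gamma\ge1$ and families $\Pi^1,\dots,\Pi^b$. We call $1,\dots,b$ their \emph{labels}, and we set $\beta_m=32\ell\,\Gamma m^\gamma$. The first procedure runs one learner until a short trial shows that another does better.

\begin{algo}[Audited Run]\label{al:run}
The inputs are a horizon $M$, a label $j$ and a distribution $\nu$ on labels.
\begin{enumerate}
\item Start a copy of $\Pi^j_M$, called the \emph{incumbent}. For each horizon $m\le M$, cut the $M$ periods into consecutive \emph{windows} of length $m$.
\item At the start of each window, independently with probability $(m/M)^\gamma$, draw $j'\sim\nu$ and start a copy of $\Pi^{j'}_m$. This \emph{challenger} has initial score zero.
\item In each period, all running copies propose pairs. Then draw one of $2\ell+1$ slots uniformly. One slot belongs to the incumbent, and each horizon has a learning slot and a scoring slot for its current challenger.
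\begin{itemize}
\item In the incumbent's slot or a learning slot, play the owner's pair and give it the sign.
\item In a scoring slot, play $(x,x')$, where $x$ is uniform on the challenger's pair and $x'$ is uniform on the incumbent's pair. Add the sign to the challenger's score.
\item If the slot has no running owner, play the incumbent's pair and ignore the sign.
\end{itemize}
Every copy that was not given a sign receives an independent fair one.
\item Stop a challenger when its score is at most $-\beta_m$ or its window ends. It \emph{wins} if it completes its window with a score of at least $\beta_m$. End the run after the first period in which some challenger wins, or after $M$ periods.
\end{enumerate}
\end{algo}

The second procedure learns which labels make durable incumbents and which make successful challengers.

\begin{algo}[Race]\label{al:race}
The input is a horizon $n$. Put $\kappa=8\ell$. Keep an incumbent urn and a challenger urn, each initially holding one ball of every label. For rounds $i=1,2,\dots$, do the following.
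\begin{enumerate}
\item Let $M_i$ be the smallest horizon that is at least $\min\{n,4n/(b+i)\}$. Let $p_i$ and $\nu_i$ be the label frequencies in the incumbent and challenger urns. Start $\kappa$ audited runs with horizon $M_i$, challenger distribution $\nu_i$, and incumbent labels drawn independently from $p_i$.
\item In each period, choose one of the $\kappa$ runs uniformly. If it is still going, play its pair and give it the sign. Otherwise play the pair of the first remaining run and ignore the sign. Runs that were not chosen receive independent fair signs.
\item End the round when all its runs have ended. Add the incumbent label of a run that ended last to the incumbent urn. Add the label of every winning challenger to the challenger urn.
\end{enumerate}
\end{algo}

\begin{proposition}\label{p:race}
Suppose that $J$ can be split into $S$ intervals such that one of the $b$ families is $(\Gamma,\gamma)$-good on all of them. Then the family defined by Algorithm~\ref{al:race} is $\bigl(C\ell^8\Gamma(b+S)^{1-\gamma},\gamma\bigr)$-good on $J$, where $C$ is an absolute constant.
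\end{proposition}

The algorithm does not use $S$. Because the bound depends on $b+S$, a search among $b$ regions can absorb $b$ local changes at no extra cost in order. Applying this to nested boxes gives parts (b) and (c) below.

\begin{theorem}\label{t:up}
Under Assumptions~\ref{a:s} and \ref{a:l}, each of the following bounds is attained by a policy that does not use $V_T$. Write $\omega=\sqrt{\log T\log\log T}$.
\begin{enumerate}
\item[(a)] $\DReg(T)\le C(1+L)\,d^{3/2}\ell^{17}\,T^{2/3}(1+V_T)^{1/3}$, where $C$ is absolute.
\item[(b)] $\DReg(T)\le e^{C\omega}\,T^{\gamma_d}(1+V_T)^{1-\gamma_d}$, where $\gamma_d=\frac{4d-1}{6d-1}$ and $C=C(d,L)$.
\item[(c)] If all $b_{t,ij}$ vanish, then $\DReg(T)\le e^{C\omega}\,d\,T^{3/5}(1+V_T/\sqrt d)^{2/5}$, where $C=C(L)$.
\end{enumerate}
\end{theorem}

Since $e^{C\omega}=T^{o(1)}$, the two theorems give the following.

\begin{corollary}\label{c:main}
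Fix $L$, and let $\gamma_d^*=\limsup_{T\to\infty}\log\mathfrak R_d(T,\sqrt d)/\log T$. For $d\ge3$ we have $\gamma_d^*>3/5$ and
\[
\frac23-O(d^{-1/2})\ \le\ \gamma_d^*\ \le\ \frac23-\frac1{18d-3}.
\]
In particular, $\sup_d\gamma_d^*=2/3$.
\end{corollary}

Thus no guarantee of the form $F(d,V_T)\,T^\gamma$ with $\gamma<2/3$ holds in this model, whatever the function $F$. Part (a) reaches $2/3$ with polynomial dependence on $d$.

\section{Conclusion}\label{s:end}

With smooth own-price effects and linear cross-price effects, the optimal dimension-free regret exponent under path variation is $2/3$. It is attained without concavity and without knowledge of the budget. Cross-price effects raise the exponent even when they are known exactly, because they allow small movements of the optimal prices to hide persistent information.

We have not determined $\gamma_d^*$ for any fixed $d\ge2$, and the constant in Theorem~\ref{t:low} deteriorates quickly with $d$. Our hard market has cross-price coefficients of both signs, so it remains open whether $3/5$ is attainable when all products are substitutes. Finally, the policies in parts (a) and (b) maintain weights on a grid of size exponential in $d$, and we make no claim of computational efficiency.

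\appendix
\begin{center}\Large E-Companion\end{center}

\section{Technical Supplements for Section~\ref{s:low}}

Constants in this section depend only on $d$ and $L$. Put $\mu=8d\Delta$, and take $c_0$ small enough that $\mu\le1/2$ and $c_0\|Ax\|^2\le1/4$ on $\K$. For an integer $m\ge1$, blocks have length $n=\lfloor mq/\mu^2\rfloor$.

\paragraph{A more informative game.}
A \emph{query} names a pair $(v,s)$, consisting of a cell and a residue. It returns a sign $\zeta$ with mean $\mu\one\{s_v=s\}$. One pricing period can be simulated with $d$ queries. For each $i$, query the cell and residue of $z_i$ to obtain $\zeta_i$. Then draw a Bernoulli variable with parameter
\[
\frac12-c_0\|Ax\|^2+\frac1{8d}\sum_i\psi(u_i)\zeta_i\in[0,1].
\]
Its mean is \eqref{e:hard}.

We also give the seller some exact information. Each pair has a number $\lambda(v,s)$, which is $1$ at the start of the block. A query of that pair multiplies it by $1+\mu\zeta$. As soon as $\lambda(v,s)\notin(1/2,2)$, the pair is \emph{tested}, meaning that the seller is told whether $s_v=s$. A cell is \emph{opened}, meaning that its phase is disclosed, once it has a positive test or at least $q/2$ tested pairs. The number $\lambda(v,s)$ is frozen once the pair is tested or the cell is open. These disclosures are made before the next query. After its last query, the seller may open $d$ further cells of its choice, one at a time.

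\begin{lemma}\label{l:block}
Consider a deterministic strategy that makes at most $dn$ queries in one block. Let $Z_P$ be the likelihood ratio of its transcript under $\PP_P$ relative to $\PP_0$. Then
\begin{align}
\PP_0(\text{all cells of some solution are opened})&\le C\bigl(m^kq^{k-d}+e^{-m}\bigr),\label{e:find}\\
\rho^{-k}\sum_{P\in\mathcal P_\rho}\E_0\bigl(\sqrt{Z_P}-1\bigr)^2&\le C\bigl((m/\rho)^k+e^{-m}\bigr).\label{e:hell}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: the posterior.} For a closed cell, let $\tilde\lambda_v(s)$ be $\lambda(v,s)$ if the pair is untested and $0$ otherwise. For an open cell, let $\tilde\lambda_v$ be the indicator of its phase. Let $w_v$ be $\tilde\lambda_v$ divided by its average over $\mathbb Z_q$. As a function of the phases, the probability of the transcript is proportional to $\prod_vw_v(s_v)$. Under $\PP_0$ the phases are therefore conditionally independent, with laws $w_v/q$.

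In a closed cell, more than half of the pairs are untested. The average of $\tilde\lambda_v$ thus exceeds $1/4$, and
\begin{equation}\label{e:w}
0\le w_v\le8\qquad\text{for every closed cell } v.
\end{equation}
Put $a_v=1$ for open cells and $a_v=q^{-1}\sum_s|w_v(s)-1|$ for closed cells. A tested pair has $|\lambda-1|\ge1/2$. Hence, for a closed cell,
\[
a_v\le\frac8q\sum_s|\tilde\lambda_v(s)-1|\le\frac{16}q\sum_s|\lambda(v,s)-1| .
\]
Let $\Phi=\sum_{v,s}(\lambda(v,s)-1)^2$, and let $N$ be the number of open cells. By Cauchy--Schwarz,
\begin{equation}\label{e:a}
\sum_va_v^2\le N+256\,\Phi/q .
\end{equation}

\emph{Step 2: few cells are opened.} An update changes $\Phi$ by $2\lambda(\lambda-1)\mu\zeta+\lambda^2\mu^2$, where $\lambda\in(1/2,2)$. For any fixed phases, this increment has conditional mean at most $8\mu^2$ and differs from that mean by at most $8\mu$. Since $dn\mu^2\le dmq$, the maximal Azuma inequality shows that $\Phi\le20dmq$ throughout, except with probability $e^{-m}$.

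On that event there are at most $80dmq$ tests, since each contributes at least $1/4$ to $\Phi$. So at most $160dm$ cells are opened by reaching $q/2$ tests. Just before a test, the tested pair has $\lambda\le3$, and at least $q/4$ other pairs of its cell are untested and have $\lambda>1/2$. Under $\PP_0$, the test is therefore positive with conditional probability at most $24/q$. If $X$ counts the positive results among the first $80dmq$ tests, then $\E_0e^X\le e^{Cm}$.

The same argument applies under $\PP_P$ to every cell other than the $d$ cells $(i,P(i))$. Consequently there is a constant $C_1$ such that the event
\[
\mathcal G=\{\Phi\le20dmq\text{ throughout, and }N\le C_1m\text{ at the end}\}
\]
has probability at least $1-2e^{-m}$ under $\PP_0$ and under every $\PP_P$. On $\mathcal G$, \eqref{e:a} gives $\sum_va_v^2\le Cm$.

\emph{Step 3: proof of \eqref{e:find}.} A site vector $z$ with $Az=0$ becomes a \emph{candidate} when the $k$-th of its cells is opened, provided that its sites in those $k$ cells are marked. At that moment its other $d-k$ cells are closed. By \eqref{e:w}, it is a solution with conditional probability at most $(8/q)^{d-k}$.

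Each open cell has $h$ marked sites, and $k$ coordinates determine $z$. The first $C_1m$ openings thus create at most $(hC_1m)^k$ candidates. On $\mathcal G$, a solution whose cells are all opened is one of these candidates. This proves \eqref{e:find}.

\emph{Step 4: proof of \eqref{e:hell}.} Fix $P$, and abbreviate $w_{(i,P(i))}$ by $w_i$. Read the values $R(i)$ modulo $q$. By Step~1, the likelihood ratio at any stage is $\E_R\prod_iw_i(R(i))$. Let $O$ be the set of $i$ for which the cell $(i,P(i))$ is open. If $|O|\le k$, then $k$-wise independence shows that this ratio equals
\begin{equation}\label{e:Z}
\E_R\Bigl[\,\prod_{i\notin O}w_i(R(i))\Bigm| R(i)=s_{(i,P(i))}\text{ for all }i\in O\Bigr].
\end{equation}

Let $\mathcal O_P$ be the event that $|O|$ reaches $k$. At the moment when it does, \eqref{e:Z} is at most $8^d$. Therefore $\PP_P(\mathcal O_P)\le8^d\,\PP_0(\mathcal O_P)$. Any $k$ cells belong to at most one polynomial $P$, so
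\begin{equation}\label{e:O}
\rho^{-k}\sum_P\PP_0(\mathcal O_P)\le(C_1m/\rho)^k+2e^{-m}.
\end{equation}

Outside $\mathcal O_P$, write $w_i=1+(w_i-1)$ in \eqref{e:Z} and expand the product. Under the conditioning, any $k-|O|$ of the remaining values $R(i)$ are independent and uniform. Terms with between $1$ and $k-|O|$ factors $w_i-1$ therefore have mean zero. In a longer term, keep $k-|O|$ factors and bound each of the others by $7$. This gives
\[
|Z_P-1|\le14^d\max_{|I|=k}\ \prod_{i\in I}a_{(i,P(i))}.
\]
Using again that $k$ cells determine $P$, we find that on $\mathcal G$,
\begin{equation}\label{e:chi}
\sum_P(Z_P-1)^2\,\one\{\mathcal O_P^c\}\le C\Bigl(\sum_va_v^2\Bigr)^k\le Cm^k .
\end{equation}
Let $\mathcal B_P=\mathcal O_P\cup\mathcal G^c$. Since $(\sqrt Z-1)^2\le\min\{(Z-1)^2,\,1+Z\}$,
\[
\E_0\bigl(\sqrt{Z_P}-1\bigr)^2\le\E_0\bigl[(Z_P-1)^2\one\{\mathcal B_P^c\}\bigr]+\PP_0(\mathcal B_P)+\PP_P(\mathcal B_P).
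\]
Average over $P$, and apply \eqref{e:O}, \eqref{e:chi} and Step~2.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:low}]
\emph{Step 1: the cost of missing a solution.} Suppose that a solution exists but the site vector $z$ of a price $x$ is not one. If some summand in \eqref{e:hard} vanishes, the gap of $x$ is at least $\Delta$. Otherwise all sites are marked, all $|u_i|\le2^{-k-1}$, and $Az$ is a nonzero integer vector. Each row of $A$ has absolute sum $2^k$, so
\[
\|Ax\|=\delta\|A(z+u)\|\ge\delta/2 .
\]
The gap is again at least $c_0\delta^2/4=\Delta$.

\emph{Step 2: parameters.} For a large constant $C_2>d$, let $\rho=\lceil C_2m^{k/(k-1)}\rceil$. Let $q$ be the smallest prime that is at least $C_2m^{k/(d-k)}$. Let $\eta$ be $\rho$ times the right-hand side of \eqref{e:hell}. We can fix $C_2$ so that, for all large $m$, the right-hand side of \eqref{e:find} is at most $1/4$ and $\eta\le1/500$. By Bertrand's postulate and the identity $\frac k{k-1}+\frac k{d-k}=\frac1\theta$,
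\begin{equation}\label{e:par}
\delta^{-1}\asymp\rho q\asymp m^{1/\theta},\qquad \rho n\asymp m\,\delta^{-5}\asymp\delta^{-5-\theta}.
\end{equation}

\emph{Step 3: one period of an epoch.} Fix a period $t$. Condition on the randomness of the policy and of the simulation, and on all earlier epochs. These are independent of the current $P$ and the current phases. Stop the query game when the price for period $t$ has been chosen, and open the $d$ cells containing its sites. The event $\mathcal S$ that these sites form a solution is then determined by the transcript.

Consider the reference market that draws the phases of every block from $\PP_0$, with $P$ uniform and independent of everything else. In that market, $\mathcal S$ has probability at most $1/4$ by \eqref{e:find}. Given $P$, the likelihood ratio of the true market to the reference market is a product $\prod_jZ_{P,j}$ over at most $\rho$ blocks.

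Put $X_j=\sqrt{Z_{P,j}}-1$, and take expectations in the reference market. Lemma~\ref{l:block} applies after every history, so $\E\sum_jX_j^2\le\eta$. Given $P$ and the earlier blocks, $Z_{P,j}$ has mean one. The conditional mean of $X_j$ is therefore $-1/2$ times that of $X_j^2$. Splitting $\sum_jX_j$ into a martingale and a predictable part gives
\[
\E\Bigl|\sum_jX_j\Bigr|\le\sqrt\eta+\eta/2 .
\]
Moreover,
\[
\Bigl(1-\prod_jZ_{P,j}\Bigr)_+\le2\Bigl|\sum_jX_j\Bigr|+4\sum_jX_j^2 .
\]
This is trivial if $\sum_jX_j^2>1/4$. Otherwise it follows from $\log(1+x)\ge x-x^2$ for $x\ge-1/2$. The total variation distance between the two laws of the transcript is thus at most $2\sqrt\eta+5\eta<1/4$.

Hence $\mathcal S$ has probability at most $1/2$ in the true market. By Step~1, the expected gap in period $t$ is at least $\Delta/2$.

\emph{Step 4: the budget.} Use $E=\lfloor(1+V_T/\sqrt d)/2\rfloor\asymp V_T$ independent epochs. Let $m$ be the largest integer for which $\rho n\le T/E$. If $V_T\le cT$ with $c$ small, then $m$ is large enough for Step~2, and \eqref{e:par} gives $\rho n\asymp T/V_T$. In any leftover periods, repeat the last revenue function.

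The price vector $x^*$ of \eqref{e:plant} travels at most $\sqrt d$ within an epoch and at most $\sqrt d$ between epochs. Its path length is therefore at most $(2E-1)\sqrt d\le V_T$. The expected regret is at least
\[
E\rho n\,\Delta/2\asymp T\delta^2\asymp T\,(V_T/T)^{2/(5+\theta)}=T^{\gamma(\theta)}V_T^{1-\gamma(\theta)} .
\]

Other solutions may tie with $x^*$. To remove them, subtract $\epsilon\|x-x^*\|^2$ from each revenue function. This changes only the own-price terms and makes $x^*$ the unique maximizer. For small $\epsilon$, both assumptions and the variation constraint now hold for every realization. Each Bernoulli mean changes by at most $d\epsilon$, so a coupling shows that the regret changes by $O(d\epsilon T^2)$. Take $\epsilon$ small. Some realization has regret at least the average, and that realization is a fixed sequence of revenue functions.
\end{proof}

\section{Technical Supplements for Section~\ref{s:up}}

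\begin{proof}[Proof of Proposition~\ref{p:grid}]
Choose a product grid $\mathcal A\subset\K(y,a)$, with at most $3a/\delta$ values per coordinate, that comes within sup-distance $\delta$ of every point of the box. Then $\log|\mathcal A|\le2d\ell$. Consider the functions on $\mathcal A$ spanned by the indicators of coordinate values and the products $x_ix_j$. This space has dimension $D\le4d^2a/\delta$. It contains the constants and every masked or unmasked $g_t$. Let $\varphi:\mathcal A\to\mathbb R^D$ list a basis.

For a distribution $p$ on $\mathcal A$, write $\Sigma(p)=\E_p\varphi\varphi^{\top}$. By the theorem of \citet{KW}, some distribution $p^\circ$ satisfies $\varphi(x)^\top\Sigma(p^\circ)^{-1}\varphi(x)\le D$ for all $x\in\mathcal A$.

For horizon $m$, put $\eta=\sqrt{d\ell/(Dm)}$. If $D\eta>1/2$, then $m\le2\sqrt{Dd\ell m}$, and any policy will do. Otherwise, draw the two members $x_t,x_t'$ of the pair independently from $p_t=(1-D\eta)w_t+D\eta p^\circ$, where
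\[
w_t(x)\propto\exp\Bigl(\eta\sum_{s<t}\hat r_s(x)\Bigr),\qquad
\hat r_t(x)=\varphi(x)^\top\Sigma(p_t)^{-1}\varphi(x_t)\,\zeta_t ,
\]
and $\zeta_t$ is the observed sign.

The function $\E_{p_t}g_t-g_t$ belongs to the space, so $\hat r_t$ is conditionally unbiased for it. Also $|\eta\hat r_t|\le1$ and $\E\sum_xw_t(x)\hat r_t(x)^2\le2D$. The usual exponential-weights argument, based on $e^z\le1+z+z^2$ for $z\le1$, bounds the expected regret against any fixed grid point by
\[
\frac{\log|\mathcal A|}\eta+3D\eta m\le5\sqrt{Dd\ell m}.
\]
Since $V(J)\le\delta$, one grid point is within distance $2\sqrt d\,\delta$ of $x_t^*$ for all $t\in J$. By \eqref{e:quad}, its total gap on $J'$ is at most $2Ld\delta^2|J'|$. This is at most $2Ld\sqrt{3am/\delta}$, because $|J'|\le\min\{m,3a\delta^{-5}\}$.
\end{proof}

For the next lemma, suppose that time is split into intervals, called \emph{pieces}, and that the family with label $*$ is $(\Gamma,\gamma)$-good on each piece. A window is \emph{broken} if it is not contained in one piece.

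\begin{lemma}\label{l:run}
Consider an audited run with $\nu(*)\ge T^{-7}$, under any masking.
\begin{enumerate}
\item[(i)] Suppose that the incumbent has label $*$. With probability at least $1/2$, no challenger wins during the piece in which the run starts.
\item[(ii)] Let $\mathcal W$ be the event that a challenger with label $*$ wins. Let $F$ be the sum of $\beta_{|B|}$ over the broken windows $B$ that the run completes. For any incumbent, the expected regret of the run is at most
\[
C\ell^2\beta_M\Bigl(1+\frac{\PP(\mathcal W)}{\nu(*)}\Bigr)+C\ell\,\E F .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Define the \emph{own regret} of a copy as the cost of its pairs in the periods in which its slot is drawn; for a challenger, this means its learning slot. Generate each copy and its feedback from a separate source of randomness, and imagine that it continues after being stopped. Given the sequence of slots, the copies are independent, and each faces a masking whose regret is its own regret.

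At any time during the life of a challenger, let $D$ be its score and $R'$ its own regret. Let $R^\circ$ be the incumbent's own regret since the start of the window. The three relevant slots are equally likely, so
\[
Z=D-R^\circ+R'
\]
is a martingale with increments in $[-1,1]$. Call the run \emph{clean} if $|Z|\le\beta_m/2$ at all times for every challenger. We have $\beta_m\ge32\ell\sqrt m$, and there are at most $2M$ windows. By Azuma's inequality, the run is clean except with probability $T^{-10}$.

\emph{Part (i).} In a clean run, a win requires $R^\circ\ge\beta_m/2$. The incumbent's expected own regret in its first piece is at most $\Gamma M^\gamma$, and its trajectory is independent of which windows have challengers. The probability of a win in that piece is thus at most
\[
T^{-10}+\sum_m(m/M)^\gamma\,\frac{2\Gamma M^\gamma}{\beta_m}\le T^{-10}+\frac1{16}\le\frac12 .
\]

\emph{Part (ii).} Let $R$ be the incumbent's own regret during the run. A score never falls below $-\beta_m-1\ge-2\beta_m$. By optional stopping for $Z$, the challengers of horizon $m$ have total expected own regret at most
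\[
\E R+\frac Mm\Bigl(\frac mM\Bigr)^\gamma2\beta_m\le\E R+2\beta_M ,
\]
where we used $\gamma\ge1/2$. Because slots are uniform, the expected regret of the run is at most $(2\ell+1)\E R$ plus twice the challengers' total expected own regret. It is therefore at most $5\ell(\E R+\beta_M)$.

It remains to bound $\E R$. Call a window $B$ \emph{heavy} if the run completes it and the incumbent's own regret in $B$ exceeds $2\beta_{|B|}$. Windows of length one are never heavy. The periods of the run form a disjoint union of at most $\ell$ windows. Repeatedly halve any heavy window in this partition. Each final window is either an original one or half of a heavy one, so
\begin{equation}\label{e:heavy}
R\le2\ell\beta_M+4\sum_{B\text{ heavy}}\beta_{|B|}.
\end{equation}
Broken windows contribute at most $F$ to the sum.

Fix an unbroken window $B$ of length $m$. Its challenger can end the run only after the last period of $B$. Whether $B$ is heavy is thus determined by the slots, the incumbent, and the challengers and scores of other windows. Given these, with probability at least $(m/M)^\gamma\nu(*)/2$ the window has a challenger with label $*$ whose own regret on all of $B$ would be less than $\beta_m/2$. This follows from goodness and Markov's inequality.

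If this happens in a clean run and $B$ is heavy, then the score stays above $-\beta_m$ and finishes above $\beta_m$. Hence
\[
\beta_m\,\PP(B\text{ is heavy})\le\frac{2\beta_M}{\nu(*)}\Bigl(\PP(\text{a challenger with label $*$ wins on }B)+T^{-10}\Bigr).
\]
At most $\ell$ challengers win in one run. Summing over unbroken windows gives at most $2\beta_M\bigl(\ell\,\PP(\mathcal W)/\nu(*)+1\bigr)$. Substitute this into \eqref{e:heavy}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:race}]
Fix a horizon $n$, a subinterval of length at most $n$, and a masking. Number the periods of the subinterval from $1$. Set all later gaps to zero and extend the last piece indefinitely; this preserves goodness. If $b>n$, the claimed bound exceeds $n$, so assume that $b\le n$. Let $N\le n$ be the number of rounds that start by period $n$, and let the last of them run to its end.

In round $i$, the incumbent urn has at most $b+i$ balls and the challenger urn has at most $\kappa\ell(b+i)$. In particular, $\nu_i(*)\ge T^{-7}$. Draw the choices in step~2 of Algorithm~\ref{al:race} at the start of the round. Given the past and these choices, the $\kappa$ runs are independent and each faces a masking, so Lemma~\ref{l:run} applies.

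\emph{Step 1: the number of rounds.} Let $e_i$ be the earlier of two periods: the $M_i$-th period from the start of round $i$, and the last period of the piece in which it starts. Call the round \emph{short} if all its runs end before $e_i$. Let $c_i$ be the label that it adds to the incumbent urn.

By Lemma~\ref{l:run}(i), each run has incumbent $*$ and reaches $e_i$ with probability at least $p_i(*)/2$. If the other runs all end before $e_i$, then $c_i=*$. These $\kappa$ events are disjoint, and independence gives
\[
\PP(c_i=*\mid\text{past})\ge\frac\kappa2\,p_i(*)\,\PP(\text{round $i$ is short}\mid\text{past}).
\]
In the $j$-th round with $c_i=*$, we have $p_i(*)\ge j/(b+N)$. Thus
\[
\sum_{i\le N}\frac{\one\{c_i=*\}}{p_i(*)}\le\ell(b+N).
\]
Since $\kappa=8\ell$, the expected number of short rounds is at most $(b+\E N)/4$.

At most $S-1$ rounds contain the end of a piece. Every other round that is not short lasts $M_i\ge\min\{n,4n/(b+N)\}$ periods, so there are at most $2+(b+N)/4$ of these. It follows that $\E N\le(b+\E N)/2+S+1$, and hence
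\begin{equation}\label{e:N}
b+\E N\le3(b+S).
\end{equation}

\emph{Step 2: the regret.} The cost in each period is at most the sum of the costs of the pairs proposed by the remaining runs. Each run is chosen with probability $1/\kappa$. The expected regret of a round is therefore at most $\kappa$ times the sum of the $\kappa$ bounds from Lemma~\ref{l:run}(ii).

Put $U=256\,\ell\,\Gamma n^\gamma(b+N)^{1-\gamma}$. For $i\le N$ we have $M_i\le8n/(b+i)$, so $\beta_{M_i}\le U/(b+i)$. Let $W_i$ indicate that some challenger with label $*$ wins in round $i$. In the $j$-th round with $W_i=1$, we have $\nu_i(*)\ge j/(\kappa\ell(b+i))$. Therefore
\[
\sum_{i\le N}\beta_{M_i}\Bigl(1+\frac{W_i}{\nu_i(*)}\Bigr)\le\ell U+\kappa\ell^2U .
\]

Now fix a horizon $m$ and the index of a run. Over all rounds, its completed broken windows of length $m$ are disjoint, start by period $n$, and each contain a boundary between pieces. Their total contribution to the terms $F$ is at most
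\[
\beta_m\min\{S,n/m\}\le32\ell\,\Gamma S^{1-\gamma}n^\gamma .
\]
Adding these bounds gives expected regret at most $C\ell^7\E U+C\ell^5\Gamma S^{1-\gamma}n^\gamma$. Jensen's inequality and \eqref{e:N} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:up}]
We use the following fact several times. Suppose that the size of an interval is a sum of nonnegative terms over its pairs of consecutive periods. Then greedy splitting divides an interval of size $s$ into at most $1+s/s'$ intervals of size at most $s'$.

\emph{Part (a).} Fix a horizon $m$, and apply Proposition~\ref{p:grid} with $a=1$ and $\delta=m^{-1/6}$. Give an interval $J$ the size $V(J)+(|J|-1)/m$. An interval with $V(J)\le1$ and $|J|\le m$ splits into at most $1+2/\delta$ intervals of size at most $\delta$. Each of these meets the conditions of Proposition~\ref{p:grid}. Proposition~\ref{p:race}, with $b=1$ and $\gamma=1/2$, then gives a policy for horizon $m$ with regret at most
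\[
C(1+L)d^{3/2}\ell^9\,\delta^{-1}\sqrt m=C(1+L)d^{3/2}\ell^9\,m^{2/3}.
\]
As $m$ varies, these policies form a family that is good with exponent $2/3$ on every interval with $V(J)\le1$. The $T$ periods split into at most $1+V_T$ such intervals. Apply Proposition~\ref{p:race} again, with $b=1$ and $\gamma=2/3$.

\emph{Part (b).} Put $\theta=1-1/d$, so that $\gamma_d=\gamma(\theta)$. Let $H=\lceil\sqrt{\log T/\log\log T}\,\rceil$ and $Q=T^{1/H}$. Fix a horizon $m$, and set
\[
\delta=m^{-1/(5+\theta)},\qquad \varrho=\delta^{-1/(dH)}\le Q,\qquad a_j=\varrho^{-j}\quad(0\le j\le H).
\]
Give an interval $J$ the size $2QV(J)+(|J|-1)/(2m)$. For each $j$ and each $y\in\K$, we construct a family that is $(\Gamma_j,1/2)$-good on every interval of size at most $a_j^d$ whose maximizers lie in $\K(y,a_j)$.

For $j=H$ we have $a_H^d=\delta$. Such an interval satisfies $V(J)\le\delta$ and $|J|\le3m\delta=3a_H\delta^{-5}$. Proposition~\ref{p:grid} gives $\Gamma_H=C\ell\,\delta^{-\theta/2}$, with $C=C(d,L)$.

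For $j<H$, choose $b\le(3\varrho)^d$ points of $\K(y,a_j)$ that come within sup-distance $a_{j+1}/2$ of every point of this box. Combine their level-$(j+1)$ families by Algorithm~\ref{al:race}. An interval of size at most $a_j^d$ has $V(J)\le a_{j+1}/2$, so all its maximizers lie in a single one of the $b$ boxes of radius $a_{j+1}$. It splits into $S\le1+\varrho^d$ intervals of size at most $a_{j+1}^d$, and the family of that box is good on each of them. Proposition~\ref{p:race} gives
\[
\Gamma_j=C\ell^8(5\varrho)^{d/2}\,\Gamma_{j+1}.
\]

Since $\varrho^{dH}=1/\delta$, it follows that
\[
\Gamma_0\sqrt m\le e^{C\omega}\,\delta^{-(1+\theta)/2}\sqrt m=e^{C\omega}\,m^{\gamma_d}.
\]
For each $m$, keep the policy of horizon $m$ from the level-$0$ family built for that $m$. These policies form a family that is $(e^{C\omega},\gamma_d)$-good on every interval with $V(J)\le1/(4Q)$. The $T$ periods split into at most $1+4QV_T$ such intervals, and $Q\le e^\omega$. Apply Proposition~\ref{p:race} with $b=1$ and $\gamma=\gamma_d$.

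\emph{Part (c).} Here $g_t(x)=\sum_ig_{t,i}(x_i)$, where $g_{t,i}=\max f_{t,i}-f_{t,i}$ takes values in $[0,1]$ and satisfies \eqref{e:quad}. For each product, run a separate copy of the comparison policy from part (b) with $d=1$. Product $i$ uses its own independent fair sign $\sigma_i$ to select a price from its pair $(x_i,x_i')$. After observing the total revenue, draw one sign $Y$ with mean $2\phi_t-1$, and report $\sigma_iY$ to product $i$.

Given the past and all current pairs, the terms of the other products cancel in expectation, so $\sigma_iY$ has mean $g_{t,i}(x_i')-g_{t,i}(x_i)$. The law of a sign is determined by its mean. The history of each copy therefore has the same law as if that copy ran alone.

Let $V_i$ be the path length of the $i$-th coordinate of $x_t^*$. By part (b), the total regret is at most $e^{C\omega}T^{3/5}\sum_i(1+V_i)^{2/5}$. Since $\sum_iV_i\le\sqrt d\,V_T$, Jensen's inequality gives the claim.
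\end{proof}

\end{document}
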